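# Linear convergence of the Gradient Sampling method at degenerate minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract** Gradient Sampling (GS) minimizes a nonsmooth function by drawing fresh gradients around each iterate. We prove that, with probability one, runs approaching a compact set of local minimizers converge linearly under three local hypotheses: weak convexity, an error bound for the Goldstein subdifferential, and a vertex condition. For a finite maximum of smooth functions, it suffices for the last one that every active gradient be a vertex of the subdifferential. The sampling radius must be proportional to the stationarity tolerance, and it must either be reduced by a factor sufficiently close to one or also bound the line search. We need no affine independence, strict complementarity, active manifold or hypothesis on the samples. Every convex piecewise linear-quadratic function with a nonempty bounded solution set is covered.

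The vertex condition is sharp in the following sense. Prescribe a set of active gradients with the origin in the relative interior of its convex hull, and allow three extra variables. A uniform $O(\log(1/\zeta))$ bound on the expected number of iterations for accuracy $\zeta$ holds for all maxima of strongly convex $C^2$ functions with these gradients if and only if all of them are vertices. Otherwise, at least order $\zeta^{-1/2}$ iterations may be needed.

**Keywords** nonsmooth optimization · gradient sampling · linear convergence · degeneracy · error bound

**Mathematics Subject Classification** 90C30 · 65K05 · 49J52

## 1 Introduction

The Gradient Sampling method of Burke, Lewis and Overton [1] searches along the shortest convex combination of gradients drawn near the current point. Its global convergence is well understood [2,3], but much less is known about its speed.

Helou, Santos and Simões [4] asked when GS inherits the linear rate of steepest descent. For a finite maximum with affinely independent active gradients and a second-order condition, they obtained a contraction at iterations whose sample is favorable. Such a sample meets every active piece and lies within a distance of order $\|x_k-x_*\|^2$ from the iterate. Their result does not say how often this happens, and it excludes sharp minimizers. They also present an experiment with $\mathtt{MAXQ}$, the function $\max_i x_i^2$, as evidence that affine independence is necessary.

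Later work has clarified the relevant growth conditions. Gebken [5] bounds the distance to the minimizer at the iterations where the radius is reduced. Kong and Lewis [6] introduced the error bound used below, and Lewis and Pirani [7] verified it for several piecewise smooth classes. Fast rates are known for other algorithms. Davis and Jiang [8] reach accuracy $\zeta$ with $O(\log^3(1/\zeta))$ oracle calls in the presence of an active manifold. Zhang and Sra [9] obtain a linear rate for a bundle-level method on convex piecewise smooth functions with quadratic growth. The latter method stores past gradients, whereas GS must find the relevant pieces again, by chance, at every iteration.

We show that this search is governed by *convex position* of the active gradients, a much weaker property than affine independence. Gradients may be repeated or affinely dependent, and multipliers may vanish or be nonunique.

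Theorem 4.1 gives almost sure linear convergence of runs that approach the minimizers, under weak convexity, the error bound and the vertex condition. The radius is kept proportional to the tolerance. With a unit initial step, the reduction factor must be close enough to one. With the trust-region line search of Kiwiel [2], it is arbitrary. Proposition 3.1 and Corollary 5.1 show that the vertex condition cannot be dropped from the uniform version of this result. To our knowledge, the literature contains no logarithmic bound on the total number of GS iterations at degenerate minimizers.

The proof combines Goldstein's descent argument [10], a sampling argument from randomized linear and convex programming [11,12], and a division into two regimes inspired by [8]. Here the regimes are defined without a manifold. We count iterations, and hence gradient evaluations, but not the function values used by the line search. Our constants may deteriorate exponentially with the dimension, or faster.

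Section 2 states the algorithm. Section 3 gives two examples of slow behavior, which motivate our hypotheses. Section 4 proves linear convergence. Section 5 verifies the hypotheses for standard classes and discusses the parameters. Section 6 concludes.

We use the following notation:

- $\operatorname{co}\mathcal X$ is the convex hull of $\mathcal X$;
- $\mathcal B(x,r)$ is the open Euclidean ball with center $x$ and radius $r$;
- $\mathcal D$ is the set of points where $f$ is differentiable;
- $\mathbb E_k$ is the expectation conditional on the history before the sample of iteration $k$ is drawn. Probabilities concerning one iteration are conditioned in the same way.

## 2 GS algorithm

Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz, so that $\mathcal D$ has full measure.

**Definition 2.1 (Subdifferentials [10,13])** The Clarke subdifferential $\overline\partial f(x)$ is the convex hull of all limits of $\nabla f(y)$ as $y\to x$ in $\mathcal D$. The Goldstein subdifferential is $\overline\partial_\epsilon f(x):=\operatorname{co}\overline\partial f(\mathcal B(x,\epsilon))$.

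**Definition 2.2 (Weak convexity)** The function $f$ is $\ell$-weakly convex on a ball if $f+\frac\ell2\|\cdot\|^2$ is convex there.

For points $x,y,z$ of such a ball, with $y,z\in\mathcal D$, we have

$$f(x)\ge f(z)+\langle\nabla f(z),x-z\rangle-\tfrac\ell2\|x-z\|^2,\qquad \langle\nabla f(y)-\nabla f(z),y-z\rangle\ge-\ell\|y-z\|^2. \tag{1}$$

**Algorithm 1 (GS, without a stopping test)**

**Step 0.** Choose $x_0\in\mathcal D$, $m\ge n+1$, $\epsilon_0,\nu_0>0$ and $\theta_\epsilon,\theta_\nu,\beta,\gamma\in(0,1)$. Set $k=0$.

**Step 1.** Draw $x_{k,1},\dots,x_{k,m}$ independently and uniformly from $\mathcal B(x_k,\epsilon_k)$.

**Step 2.** Let $g_k$ be the shortest vector in $\operatorname{co}\{\nabla f(x_k),\nabla f(x_{k,1}),\dots,\nabla f(x_{k,m})\}$.

**Step 3.** If $\|g_k\|<\nu_k$, set $(x_{k+1},\epsilon_{k+1},\nu_{k+1})=(x_k,\theta_\epsilon\epsilon_k,\theta_\nu\nu_k)$ and go to Step 6. We call this iteration a *reduction*. Otherwise, keep the radius and the tolerance.

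**Step 4.** Let $t_k$ be the largest $t\in\{\bar t_k,\gamma\bar t_k,\gamma^2\bar t_k,\dots\}$ such that
$$f(x_k-tg_k)<f(x_k)-\beta t\|g_k\|^2. \tag{2}$$

**Step 5.** Set $x_{k+1}=x_k-t_kg_k$ if this point is in $\mathcal D$. Otherwise, select, by any measurable rule, $x_{k+1}\in\mathcal D$ within distance $t_k\|g_k\|$ of it such that $f(x_{k+1})\le f(x_k)-\beta t_k\|g_k\|^2$.

**Step 6.** Increase $k$ by one and return to Step 1.

We consider two rules for the first trial step:

$$\text{(U)}\quad \bar t_k=1,\qquad\qquad \text{(T)}\quad \bar t_k=\epsilon_k/\|g_k\|.$$

Rule (U) gives the nonnormalized method studied in [4]. Rule (T) gives the trust-region variant of [2, Section 4.2]. The samples lie in $\mathcal D$ with probability one, and the line search is finite because $\langle\nabla f(x_k),g_k\rangle\ge\|g_k\|^2$. Except at reductions,

$$\|x_{k+1}-x_k\|\le2t_k\|g_k\|,\qquad f(x_k)-f(x_{k+1})\ge\beta t_k\|g_k\|^2. \tag{3}$$

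Our main example is the finite maximum

$$f=\max_i\phi_i,\qquad \phi_i\in C^2. \tag{4}$$

A piece $\phi_i$ is *active* at $x$ if $\phi_i(x)=f(x)$. At a point of $\mathcal D$, the gradient of $f$ equals that of any active piece.

**Definition 2.3 (Convex position)** A finite set $\mathcal A$ is in convex position if each of its points is a vertex of $\operatorname{co}\mathcal A$.

We apply this definition to the *set* of active gradients, so several pieces may share one vertex.

## 3 Examples

Our first example shows that a piece whose gradient is not a vertex can block the line search while being almost invisible to the sample. Its transversal profile adapts the three-piece example of [4, Section 3].

Let $\mathcal A\subset\mathbb R^d$ be finite, with $0\in\operatorname{co}\mathcal A$. Suppose that some $b\in\mathcal A$ is not a vertex and belongs to the smallest face of $\operatorname{co}\mathcal A$ containing the origin. The simplest case is $\mathcal A=\{-1,0,1\}$. Then there are $\lambda\in(0,1)$, $\bar a\in\operatorname{co}\mathcal A$ and $u\ne0$ such that

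$$\lambda b+(1-\lambda)\bar a=0,\qquad b\pm u\in\operatorname{co}\mathcal A.$$

Write $x=(v,w,s)\in\mathbb R^d\times\mathbb R^2\times\mathbb R$, and set

$$\kappa=\frac{32}{\beta\lambda},\quad e_0=(-\lambda,0),\quad e_\pm=(1-\lambda,\pm1),\quad Q=\tfrac12s^2+\tfrac12\|v\|^2+2\kappa^2\|w\|^2.$$

Let $f$ be the maximum of the quadratics

$$\phi_a=\langle a,v\rangle+\kappa s\langle e_0,w\rangle+Q\quad(a\in\mathcal A),\qquad \psi_\pm=\langle b,v\rangle+\kappa s\langle e_\pm,w\rangle+Q. \tag{5}$$

They are strongly convex because $\|e_0\|,\|e_\pm\|<2$. Moreover,

$$f\ge(1-\lambda)\max_a\phi_a+\tfrac\lambda2(\psi_++\psi_-)\ge Q.$$

Thus the origin is the minimizer, $f(0)=0$, and the set of active gradients there is $\mathcal A\times\{0\}$.

**Proposition 3.1** *Let $f$ be given by (5) and put $\eta=\lambda/(100\kappa)$. There is $c>0$ with the following property. Suppose that $x_0=(v_0,w_0,s_0)\in\mathcal D$, $s_0>0$ and*

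$$\epsilon_0\le\eta s_0,\qquad \nu_0\le s_0,\qquad \|w_0\|\le\epsilon_0/2,\qquad f(x_0)\le s_0^2/2+\epsilon_0s_0.$$

*Then, under either rule and for all $\theta_\epsilon,\theta_\nu$, with probability at least $1/2$ we have $f(x_k)\ge s_0^2/4$ for all $k\le c/s_0$.*

*Proof* Call an iteration *blind* if neither $\psi_+$ nor $\psi_-$ is active at any of its $m$ samples. Let $P_k=\sum_{j<k}\|x_{j+1}-x_j\|$. We claim that, if all iterations before $k$ are blind, then none of them is a reduction and $P_k\le\epsilon_0/3$.

Assume the conclusion for $k$. Every $(v,w,s)\in\mathcal B(x_k,\epsilon_0)$ then satisfies

$$|s-s_0|\le s_0/2,\qquad \|w\|\le2\epsilon_0. \tag{6}$$

If iteration $k$ is blind, at most one of $\psi_\pm$ contributes to Step 2, through $\nabla f(x_k)$. Hence, for one fixed sign, all gradients in that step have $w$-component $\kappa se+4\kappa^2w$ with $e\in\{e_0,e_\pm\}$. The vector $(-1,\pm1)$ has inner product $\lambda$ with both $e_0$ and $e_\pm$. Therefore

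$$\sqrt2\,\|g_k\|\ge\tfrac12\kappa\lambda s_0-8\sqrt2\,\kappa^2\epsilon_0,\qquad\text{so}\qquad \|g_k\|\ge\tfrac14\kappa\lambda s_0=8s_0/\beta.$$

There is no reduction, and (3) gives $4s_0\|x_{k+1}-x_k\|\le f(x_k)-f(x_{k+1})$. The same estimate holds at the earlier iterations. Since $f\ge s^2/2\ge s_0^2/2-s_0|s-s_0|$, summation gives

$$4s_0P_{k+1}\le f(x_0)-f(x_{k+1})\le\epsilon_0s_0+s_0P_{k+1}.$$

This proves the claim. In particular, $f(x_k)\ge s_0^2/2-s_0\epsilon_0/3\ge s_0^2/4$ as long as all earlier iterations are blind.

Finally, $\max_a\langle a,v\rangle\ge\langle b,v\rangle+|\langle u,v\rangle|$. If $\psi_\pm$ is active at a point satisfying (6), it follows that

$$|\langle u,v\rangle|\le\kappa s\langle e_\pm-e_0,w\rangle\le5\kappa s_0\epsilon_0.$$

This slab occupies a fraction $O(s_0)$ of any ball of radius $\epsilon_0$. A union bound over $c/s_0$ iterations finishes the proof. □

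The second example has a single active gradient, so convex position holds. It shows that a radius much smaller than the tolerance is another obstruction.

**Proposition 3.2** *Given $\beta$ and $\gamma$, there are $\kappa,\eta,c>0$ such that the following holds for*

$$f(s,w)=\tfrac12s^2+\kappa|sw|+\kappa^2w^2,$$

*a maximum of two strongly convex quadratics. If $\epsilon_0\le\eta s_0$ and $\nu_0\le s_0/2$, there is a starting point with $f(x_0)\le s_0^2$ from which, under either rule and for all samples, $f(x_k)\ge s_0^2/4$ for $k\le c\sqrt{s_0/\epsilon_0}$.*

*Proof* Take $\kappa^2$ slightly below $(1-\beta)/\beta$, so that

$$H:=\frac{2\kappa^2}{\kappa^2-1+\beta(1+\kappa^2)}\in(2,2/\gamma).$$

For small $\eta$, choose $t\in\{1,\gamma,\dots\}$ with $h:=t\kappa s_0\in[4\epsilon_0,4\epsilon_0/\gamma)$, and start at $(s_0,h/2)$. Under (T), each step has length at most $2\epsilon_0$, and the assertion follows from $f\ge s^2/2$.

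Consider (U), and put $E_k=\|x_k-(s_0,0)\|+h$. Suppose that

$$E_k\le\eta_1s_0,\qquad \big||w_k|-h/2\big|\le\eta_1h, \tag{7}$$

where $\eta_1$ is small. The sampling ball then misses both axes, so $g_k=s_0(1,\kappa\operatorname{sign}w_k)+O(E_k)$ and there is no reduction. For $\tau\in\{1,1/\gamma\}$, expansion around $(s_0,0)$ gives

$$f(x_k-\tau tg_k)-f(x_k)+\beta\tau t\|g_k\|^2=2\kappa s_0\big(\tau h/H-|w_k|\big)+O(hE_k).$$

All implied constants depend only on $\beta$ and $\gamma$. For small $\eta_1$, this expression is negative for $\tau=1$ and positive for $\tau=1/\gamma$. By convexity, all longer steps also fail (2). Hence $t_k=t$, the step has length $O(h)$, and

$$|w_{k+1}|-h/2=-(|w_k|-h/2)+O(hE_k/s_0).$$

By induction, $E_k=O((k+1)h)$ and $\big||w_k|-h/2\big|=O(k^2h^2/s_0)$. For small $c$ and $\eta$, (7) therefore persists for $k\le c\sqrt{s_0/\epsilon_0}$, and it implies $f(x_k)\ge s_0^2/4$. □

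## 4 Convergence results

In view of Proposition 3.2, from now on we take

$$\theta_\epsilon=\theta_\nu=\theta,\qquad\text{so that}\qquad \nu_k=\omega\epsilon_k,\quad \omega:=\nu_0/\epsilon_0.$$

Let $\mathcal S$ be a nonempty compact set such that $f=f_*$ on $\mathcal S$ and $f\ge f_*$ near $\mathcal S$. Write

$$\rho(x)=\operatorname{dist}(x,\mathcal S),\qquad \Delta(x)=\max\{f(x)-f_*,0\},$$

and let $\rho_k,\Delta_k$ be their values at $x_k$. We impose the following conditions at every $x_*\in\mathcal S$.

**Assumption 1** *The function $f$ is weakly convex on a ball around $x_*$.*

**Assumption 2 (Vertex condition)** *There are a finite set $\mathcal A$ in convex position and $M>0$ such that $\operatorname{dist}(\nabla f(y),\mathcal A)\le M\rho(y)$ for all $y\in\mathcal D$ near $x_*$.*

**Assumption 3 (Error bound)** *There is $C>0$ such that $\rho(x)\le C(\epsilon+\|g\|)$ for all $x$ near $x_*$, all small $\epsilon>0$ and all $g\in\overline\partial_\epsilon f(x)$.*

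When $\mathcal S$ is a point, Assumption 3 is the linear growth of the Goldstein modulus introduced in [6].

By compactness, there are $r>0$, constants $L,\ell,M,C\ge1$ and a finite list of sets $\mathcal A$ with the following properties. Whenever $\rho(x)\le r$, the function $f$ is $L$-Lipschitz, $\ell$-weakly convex and at least $f_*$ on $\mathcal B(x,2r)$. Assumption 2 holds on that ball with a set from the list, and Assumption 3 holds at $x$ for $\epsilon\le r$. We may suppose that all points of these sets have norm at most $L$. These properties persist when $r$ decreases.

Convex position provides $\alpha\in(0,1]$ and unit vectors $d_a$ such that

$$\langle a-b,d_a\rangle\ge\alpha\|a-b\|\qquad(a,b\in\mathcal A). \tag{8}$$

Choose $\sigma>0$ no larger than any distance between distinct points of a listed set. We also take it no larger than $\operatorname{dist}(0,\operatorname{co}\mathcal A')$ for every nonempty subset $\mathcal A'$ of a listed set with $0\notin\operatorname{co}\mathcal A'$. The *label* $a(y)$ of $y\in\mathcal D$ is a point of $\mathcal A$ nearest to $\nabla f(y)$.

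We omit the index $k$ when discussing one iteration. We say that $g$ has *reach* $s$ if (2) holds whenever $0<t\|g\|<s$. By Lebourg's mean value theorem [13], a vector $g\neq0$ has reach $s$ if, for some $\beta'>\beta$,

$$\langle\nabla f(z),g\rangle\ge\beta'\|g\|^2\qquad\text{for all }z\in\mathcal D\cap\mathcal B(x,s). \tag{9}$$

Suppose that there is no reduction and that $g$ has reach $s\le\epsilon$. The first trial step has length at least $\min\{\omega,1\}\epsilon$, and every rejected step has length at least $s$. Thus

$$f(x_{k+1})\le f(x_k)-c_0s\|g_k\|,\qquad c_0:=\beta\min\{\omega,\gamma\}. \tag{10}$$

If $\rho,\epsilon\le r$, then (10) also holds with $\Delta$ in place of $f$. Indeed, letting $t\|g\|\uparrow s$ in (2) shows that $\beta s\|g\|\le\Delta(x)$.

The first lemma is a version of the sampling argument in [11,12].

**Lemma 4.1** *Let $w\in\mathbb R^n$ be fixed, and let $Y,Y_1,Y_2,\dots$ be independent, identically distributed vectors in $\mathbb R^n$. Let $G_j$ be the shortest vector in $\operatorname{co}\{w,Y_1,\dots,Y_j\}$, and define $V(g)=\mathbb P(\langle Y,g\rangle<\|g\|^2)$. For $m\ge n+1$ and $\eta\in(0,1)$, the probability that $V(G_m)\le\eta$ has a positive lower bound depending only on $m$ and $\eta$.*

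*Proof* Let $N\ge m$. By Carathéodory's theorem, some $m$ of the vectors $Y_1,\dots,Y_N$, together with $w$, already have $G_N$ in their convex hull. Symmetry gives $\mathbb P(G_m=G_N)\ge\binom Nm^{-1}$.

On the other hand, $G_m=G_N$ exactly when $\langle Y_j,G_m\rangle\ge\|G_m\|^2$ for all $m<j\le N$. Hence

$$\binom Nm^{-1}\le\mathbb E\big[(1-V(G_m))^{N-m}\big]\le\mathbb P(V(G_m)\le\eta)+(1-\eta)^{N-m}.$$

Choose $N$ so large that the last term is at most half the left-hand side. □

A direction that is good on most of the ball can still be blocked, as Proposition 3.1 shows. Convex position prevents this, because a single blocking point forces a fixed fraction of the ball to reveal the obstruction.

**Lemma 4.2** *Suppose that $f$ is $\ell$-weakly convex on $\mathcal B(x,\epsilon)$, with $\ell>0$. Suppose also that all gradients on this ball are within $\delta$ of a finite set $\mathcal A$ satisfying (8). Let $\Gamma\ge1$. With probability bounded below in terms of $\Gamma,\alpha,\beta,m,n$ only, the vector $g$ of Step 2 either satisfies $\|g\|<(\delta+\ell\epsilon)/\Gamma$ or has reach $\epsilon/2$.*

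*Proof* For $y,z\in\mathcal D\cap\mathcal B(x,\epsilon)$, $a=a(z)$ and $\|\xi\|\le\alpha/2$, inequality (8) gives

$$\langle\nabla f(y)-\nabla f(z),d_a+\xi\rangle\le3\delta-\tfrac\alpha2\|a(y)-a\|. \tag{11}$$

Set $\kappa=(1-\beta)/(16\Gamma)$, $s=\kappa\epsilon$ and $\eta=\frac12(\alpha\kappa^2/2)^n$. Apply Lemma 4.1 with $w=\nabla f(x)$ and with $Y$ the gradient at a uniform point of the ball. It suffices to prove that $V(g)\le\eta$ and $\|g\|\ge(\delta+\ell\epsilon)/\Gamma$ imply reach $\epsilon/2$.

Put $e=g/\|g\|$, and fix $z\in\mathcal D\cap\mathcal B(x,\epsilon/2)$ with label $a$. The points

$$y=z-se+\kappa s(d_a+\xi),\qquad \|\xi\|<\alpha/2,$$

satisfy $\|y-z\|\le2s$. They form a ball inside $\mathcal B(x,\epsilon)$ of relative volume $2\eta$. Since $V(g)\le\eta$, one of them belongs to $\mathcal D$ and satisfies $\langle\nabla f(y),e\rangle\ge\|g\|$. For this point, (1) and (11) yield

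$$-4\ell s^2\le\langle\nabla f(y)-\nabla f(z),y-z\rangle\le-s\langle\nabla f(y)-\nabla f(z),e\rangle+3\kappa s\delta.$$

Consequently,

$$\langle\nabla f(z),e\rangle\ge\|g\|-3\kappa\delta-4\kappa\ell\epsilon\ge(1-4\kappa\Gamma)\|g\|=\tfrac{3+\beta}4\|g\|.$$

This is (9) on $\mathcal B(x,\epsilon/2)$. □

As a first consequence, we recover the standard fact that the radius vanishes [2,3], in the form needed here.

**Lemma 4.3** *Let $\Omega$ be compact, with $f$ weakly convex near each of its points. Almost surely, $\epsilon_k\to0$ on the event that $x_k\in\Omega$ for all large $k$.*

*Proof* Choose $r',L',\ell'>0$ such that $f$ is $L'$-Lipschitz and $\ell'$-weakly convex on every ball of radius $r'$ centered in $\Omega$. Fix one of the countably many possible values of $(\epsilon,\nu)$, and let $\epsilon'=\min\{\epsilon,r'\}$.

With probability $(\epsilon'/\epsilon)^{mn}$, all samples lie in $\mathcal B(x,\epsilon')$, where they are conditionally independent and uniform. Apply Lemma 4.2 there, with $\mathcal A=\{0\}$, $\delta=L'$ and $\Gamma=\max\{1,(L'+\ell'\epsilon')/\nu\}$. By (10), each iteration at a point of $\Omega$ with these values has a fixed positive probability of being a reduction or of decreasing $f$ by at least $c_0\epsilon'\nu/2$.

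By the conditional Borel–Cantelli lemma [14], a run that stays in $\Omega$ and keeps these values forever almost surely has infinitely many such decreases. This is impossible, since $f$ is bounded on $\Omega$. □

The next two lemmas describe the two kinds of progress. Their constants do not depend on $\theta$. We use the same letter $p$ for the smaller of the two probabilities.

**Lemma 4.4** *Let $T=C(1+\omega)$. There are $p,c_1>0$ such that the following holds whenever $\rho_k,\epsilon_k\le r$.*

*i) A reduction is possible only if $\rho_k\le T\epsilon_k$.*

*ii) With probability at least $p$, either there is a reduction or $\Delta_{k+1}\le\Delta_k-c_1\epsilon_k(\rho_k+\epsilon_k)$.*

*Proof* Since $g\in\overline\partial_\epsilon f(x)$, item i) follows from Assumption 3. Without a reduction, $\|g\|\ge\omega\epsilon$. The same assumption then gives $\rho+\epsilon\le C_1\|g\|$, with $C_1=C+(C+1)/\omega$.

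Apply Lemma 4.2 with $\delta=M(\rho+\epsilon)$ and $\Gamma=(M+\ell)C_1$. Its first alternative is excluded unless there is a reduction. Its second alternative and (10) give ii), with $c_1=c_0/(2C_1)$. □

This decrease is too small when $\Delta$ is much larger than $\rho^2$. In that case the sample can imitate a much smaller ball, because each label seen near $x$ occupies a fixed fraction of the whole sampling ball. Fix any $\Lambda\ge\sqrt{8(\ell+M)}$, and note that $\Lambda\ge4$.

**Lemma 4.5** *After decreasing $r$ if necessary, there are $p,c_2>0$ with the following property. If $\rho_k,\epsilon_k\le r$, $\Delta_k>0$ and $\sqrt{\Delta_k}\ge\Lambda\rho_k$, then with probability at least $p$ there is no reduction and*

$$\Delta_{k+1}\le\Delta_k-c_2\min\{\Delta_k,\epsilon_k\}.$$

*Proof* Let $\bar x\in\mathcal S$ be nearest to $x$, and set $s=\min\{\Delta/(4L),\epsilon/2\}$. Since $\Delta\le L\rho$, we have $s\le\rho$. Let $\mathcal A'$ be the set of labels of the points of $\mathcal D\cap\mathcal B(x,s)$; it contains $a(x)$. For any such point $z$, inequality (1) and Assumption 2 give

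$$\langle a(z),x-\bar x\rangle\ge\langle\nabla f(z),z-\bar x\rangle-Ls-2M\rho^2\ge\Delta-2Ls-2(\ell+M)\rho^2\ge\Delta/4>0.$$

Thus $0\notin\operatorname{co}\mathcal A'$, and the shortest vector $g'$ of $\operatorname{co}\mathcal A'$ satisfies $\sigma\le\|g'\|\le L$.

We next show that each $a\in\mathcal A'$ is easy to sample. Take $z\in\mathcal D\cap\mathcal B(x,s)$ with label $a$, and consider the points

$$y=z+\tfrac\epsilon4(d_a+\xi),\qquad \|\xi\|<\alpha/2.$$

They form a ball inside $\mathcal B(x,\epsilon)$ of relative volume $(\alpha/8)^n$. Put $\delta=M(\rho+\epsilon)\le2Mr$. For $y\in\mathcal D$, (1) and (11) imply

$$\tfrac\alpha2\|a(y)-a\|\le3\delta+\ell\epsilon\le(6M+\ell)r.$$

For small $r$, the right-hand side is less than $\alpha\sigma/2$, so $a(y)=a$.

Write $g'$ as a convex combination of $a_1,\dots,a_m\in\mathcal A'$, allowing repetitions. With probability at least $(\alpha/8)^{mn}$, the $j$th sample has label $a_j$ for every $j$. On this event, $\|g\|\le\|g'\|+\delta$. Every gradient in Step 2 is within $\delta$ of $\mathcal A'$, so also $\langle g,g'\rangle\ge\|g'\|^2-\delta\|g'\|$. Hence

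$$\|g-g'\|^2\le4L\delta+\delta^2=O(r).$$

For every $z\in\mathcal D\cap\mathcal B(x,s)$, it follows that

$$\langle\nabla f(z),g\rangle\ge\langle a(z),g'\rangle-O(\sqrt r)\ge\|g'\|^2-O(\sqrt r)\ge\|g\|^2-O(\sqrt r),$$

with uniform constants. For small $r$, we obtain $\|g\|\ge\sigma/2\ge\omega\epsilon$, and (9) holds with $\beta'=(1+\beta)/2$. Now (10) proves the result with $c_2=c_0\sigma/(8L)$. □

One difficulty remains. Several reductions can occur while $\Delta$ is large compared with $\rho^2$. A later step may then increase $\rho$ and leave the radius too small. The proof of the main theorem controls the total cost of these episodes.

**Theorem 4.1** *Suppose that Assumptions 1–3 hold, and fix $m,\beta,\gamma,\omega$. There is $\theta_0<1$ such that the conclusions below hold for Algorithm 1, with $\theta_\epsilon=\theta_\nu=\theta\in(0,1)$, in each of the following cases:*

- *rule (U) is used and $\theta\ge\theta_0$;*
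- *rule (U) is used, $\theta$ is arbitrary, and $f-f_*=O(\rho^2)$ near $\mathcal S$;*
- *rule (T) is used and $\theta$ is arbitrary.*

*i) There is $q\in(0,1)$, independent of $x_0$ and $\epsilon_0$, such that, almost surely on the event $\{\rho_k\to0\}$, the iterates converge to some $x_\infty\in\mathcal S$ and*

$$f(x_k)-f_*=O(q^k),\qquad \|x_k-x_\infty\|=O(q^k).$$

*ii) If $f$ is convex and $\mathcal S=\operatorname{argmin}f$, that event has probability one from every starting point. Moreover, let $k(\zeta)$ be the first index with $\Delta_k\le\zeta$. There are $r_0,C_0>0$ such that*

$$\mathbb E\,k(\zeta)\le C_0\Big(1+\frac{\sqrt{\Delta_0}}{\epsilon_0}+\log\frac1\zeta\Big)\qquad\text{whenever }\Delta_0\le\epsilon_0\le r_0\text{ and }0<\zeta<1. \tag{12}$$

*Proof* Put $K=LT/\theta$. Call an index $k$ *admissible* if $\rho_k,\epsilon_k\le r$ and $\Delta_k\le K\epsilon_k$. By Lemma 4.4 i), the last inequality holds after every reduction made with $\rho_k,\epsilon_k\le r$. It is preserved by all other iterations.

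Assume for now that index $0$ is admissible, and let $\tau$ be the first index that is not. Define

$$X_k=\sqrt{\Delta_k}/\epsilon_k,\qquad X_*=\Lambda T,\qquad c_3=\min\{1/2,c_2/K\}.$$

A reduction divides $X_k$ by $\theta$. No other iteration increases it. For $k<\tau$, there are three cases.

(a) *$X_k\le X_*$.* By Lemma 4.4, with probability at least $p$ there is a reduction or $X_{k+1}^2\le X_k^2-c_1$. The latter implies $X_{k+1}\le X_k-c_1/(2X_*)$.

(b) *$X_k>X_*$ and $\sqrt{\Delta_k}<\Lambda\rho_k$.* Here $\rho_k/\epsilon_k>X_k/\Lambda>T$, so a reduction is impossible. With probability at least $p$, we have $X_{k+1}^2\le X_k^2-c_1X_k/\Lambda$, and hence $X_{k+1}\le X_k-c_1/(2\Lambda)$.

(c) *$X_k>X_*$ and $\sqrt{\Delta_k}\ge\Lambda\rho_k$.* By Lemma 4.5, with probability at least $p$ there is no reduction and $X_{k+1}^2\le(1-c_3)X_k^2$.

In all three cases, with probability at least $p$, there is a reduction or $X_k$ decreases by at least

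$$c_4:=\min\{c_1/(2X_*),\,c_3/2\}\le1.$$

We shall construct a potential $\Phi_k=W_k+\Theta\log\epsilon_k$, with $\Theta>0$ and $0\le W_k\le C'X_k$. We shall also find random variables $\xi_k\ge\Phi_{k+1}-\Phi_k$, determined at the end of iteration $k$, and a constant $c>0$ such that

$$\mathbb E_k\xi_k\le-c\quad(k<\tau),\qquad \sum_{k<j}\mathbb E\big[\xi_k^2\mathbf 1_{\{k<\tau\}}\big]=O(j). \tag{13}$$

Throughout, $\Theta_1$ is defined by $\Theta_1\log(1/\theta)=X_*/\theta+1$.

*Rule (U).* For $\theta\ge1/2$, we have $c_3\ge c_3':=\min\{1/2,c_2/(2LT)\}$. Choose $\theta_0\in[1/2,1)$ such that

$$\chi:=p\sqrt{1-c_3'}+(1-p)\theta_0^{-3}<1.$$

For $\theta\ge\theta_0$, case (c) gives

$$\mathbb E_kX_{k+1}\le\chi X_k,\qquad \mathbb E_kX_{k+1}^3\le\chi X_k^3. \tag{14}$$

If $f-f_*=O(\rho^2)$, we instead take $\Lambda$ so large that case (c) never occurs. Then no restriction on $\theta$ is needed.

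Set $\Phi_k=X_k+\Theta_1\log\epsilon_k$ and $\xi_k=\Phi_{k+1}-\Phi_k$. A reduction in case (a) gives $\xi_k\le-1$. Thus, in cases (a) and (b), we have $\xi_k\le0$ and $\mathbb E_k\xi_k\le-pc_4$. In case (c), (14) gives $\mathbb E_k\xi_k\le-(1-\chi)$. This proves the first part of (13).

For the second part, there are $c_5,C_5>0$ such that

$$\mathbb E_kX_{k+1}^3\le X_k^3-c_5X_k^2+C_5\qquad(k<\tau).$$

In case (a), this holds because $X_k,X_{k+1}\le X_*/\theta$. In case (b), it follows from $X_k^3-X_{k+1}^3\ge(X_k-X_{k+1})X_k^2$. In case (c), it follows from (14). Summation gives

$$\sum_{k<j}\mathbb E\big[X_k^2\mathbf 1_{\{k<\tau\}}\big]=O(j).$$

Since $|\xi_k|\le X_k/\theta+\Theta_1\log(1/\theta)$, we obtain (13).

*Rule (T).* Now $\|x_{k+1}-x_k\|\le2\epsilon_k$. Let $R_0=\max\{\rho_0/\epsilon_0,T/\theta\}$. Set $R_{k+1}=T/\theta$ after a reduction and $R_{k+1}=R_k+2$ otherwise. Then $\rho_k\le R_k\epsilon_k$ and $R_k\ge T/\theta$. Define

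$$Z_k=\min\{X_k,\Lambda R_k\},\qquad \Theta_2=\frac{2\Lambda+1}{pc_3},$$

$$\Phi_k=Z_k+\Theta_2\log\max\{\Delta_k,\epsilon_k^2\}+\Theta_1\log\epsilon_k.$$

This has the required form, with $W_k=Z_k+2\Theta_2\log\max\{X_k,1\}$ and $\Theta=\Theta_1+2\Theta_2$. Its two logarithmic terms never increase. After a reduction, $Z_{k+1}\le X_*/\theta$, so $\Phi$ decreases by at least one. Put

$$\xi_k=\max\{\Phi_{k+1}-\Phi_k,-\Theta_2c_3\}.$$

If $X_k\le\Lambda R_k$, then $Z_k=X_k$ and $Z_{k+1}\le X_{k+1}$. Hence $\xi_k\le0$ and $\mathbb E_k\xi_k\le-pc_4$.

If $X_k>\Lambda R_k$, we are in case (c), and $Z_{k+1}\le Z_k+2\Lambda$. Since $(1-c_3)X_k^2\ge1$, the middle term of $\Phi$ decreases by at least $\Theta_2c_3$ with probability at least $p$. Hence $\mathbb E_k\xi_k\le2\Lambda-p\Theta_2c_3=-1$.

The variables $\xi_k$ are uniformly bounded, so (13) holds.

*Proof of i).* By (13) and summation by parts,

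$$\sum_{k\ge1}k^{-2}\,\mathbb E\big[\xi_k^2\mathbf 1_{\{k<\tau\}}\big]<\infty.$$

The strong law for martingale differences [14] then shows that the averages of $(\xi_k-\mathbb E_k\xi_k)\mathbf 1_{\{k<\tau\}}$ tend to zero almost surely. Since $W_k\ge0$, we conclude that

$$\limsup_k\frac{\log\epsilon_k}{k}\le-\frac c\Theta\qquad\text{almost surely on }\{\tau=\infty\}.$$

On this event, $\Delta_k\le K\epsilon_k$. By (3), the step lengths are at most $2\sqrt{\Delta_k/\beta}$ under (U) and at most $2\epsilon_k$ under (T). The gaps and the step lengths therefore decay geometrically.

For an arbitrary start, Lemma 4.3 shows that $\epsilon_k\to0$ almost surely on $\{\rho_k\to0\}$. On this event, all indices after a sufficiently late reduction are admissible. Apply the preceding argument conditionally from each deterministic index, and take a countable union. This proves i) for any $q\in(e^{-c/(2\Theta)},1)$.

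*Proof of ii).* The initial sublevel set is compact, so Lemma 4.3 gives infinitely many reductions almost surely. At a reduction, averaging the subgradient inequalities at the points of Step 2 gives

$$\Delta_k\le\nu_k\rho_k+2L'\epsilon_k,$$

where $L'$ is a Lipschitz constant on a bounded set containing all sampling balls. Thus $\Delta_k\to0$ and $\rho_k\to0$.

Choose $r_0\le\min\{r,1\}$ such that $\Delta\le r_0$ implies $\rho\le r$. Under the conditions in (12), we have $\tau=\infty$. Let $\tau'$ be the first index with $\epsilon_k\le\zeta/K$, so that $k(\zeta)\le\tau'$. For $k\le\tau'$, we have $\epsilon_k\ge\min\{\epsilon_0,\theta\zeta/K\}$. Summing the drift inequality in (13) up to $\min\{j,\tau'\}$ and letting $j\to\infty$ gives

$$c\,\mathbb E\tau'\le C'X_0+\Theta\log\frac K{\theta\zeta}.$$

This proves (12). □

## 5 Practical implications

We first verify the assumptions for finite maxima. Let $x_*$ be a local minimizer of (4), and discard the pieces that are inactive there. Put $a_i=\nabla\phi_i(x_*)$, $H_i=\nabla^2\phi_i(x_*)$ and $\mathcal A=\{a_i\}$. Consider the second-order condition

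$$\sum_{a\in\mathcal A}\lambda_a\max_{i:\,a_i=a}d^TH_id>0, \tag{15}$$

required for all $d\ne0$ with $\max_i\langle a_i,d\rangle=0$ and all convex weights with $\sum_a\lambda_aa=0$.

Condition (15) holds if the pieces are strongly convex, and it is vacuous at a sharp minimizer. For affinely independent gradients, it is the usual second-order sufficient condition, without strict complementarity.

**Proposition 5.1** *If (15) holds and $\mathcal A$ is in convex position, then Assumptions 1–3 hold with $\mathcal S=\{x_*\}$.*

*Proof* Assumptions 1 and 2 follow from the local Lipschitz continuity of the gradients $\nabla\phi_i$. Take $x_*=0$ and suppose that Assumption 3 fails. Then there are $x_j\to0$ and $g_j\in\overline\partial_{\epsilon_j}f(x_j)$ with $\epsilon_j+\|g_j\|=o(\|x_j\|)$.

After passing to a subsequence, $x_j/\|x_j\|\to d$ and

$$g_j=\sum_{i\in I}\lambda_i^j\nabla\phi_i(x_j)+O(\epsilon_j).$$

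Here $I$ is fixed, the convex weights $\lambda^j$ tend to some $\lambda$, and each $i\in I$ is active at a point $y_i^j\in\mathcal B(x_j,\epsilon_j)$. In particular, $\sum_{i\in I}\lambda_ia_i=0$ and $y_i^j/\|x_j\|\to d$.

Expand the inequalities $\phi_i(y_i^j)\ge\phi_l(y_i^j)$. At first order, they give $\langle a_i,d\rangle=\max_l\langle a_l,d\rangle$ for $i\in I$. This common value is zero because $\sum_{i\in I}\lambda_ia_i=0$. At second order, they give $d^TH_id\ge d^TH_ld$ whenever $a_l=a_i$. Consequently,

$$\frac{\langle g_j,d\rangle}{\|x_j\|}\longrightarrow\sum_{i\in I}\lambda_i\,d^TH_id,$$

and this limit is positive by (15). This contradicts $\|g_j\|=o(\|x_j\|)$. □

The error bound in the strongly convex case is due to Lewis and Pirani [7, Theorem 4.6]. They also state it for piecewise linear-quadratic functions at strict local minimizers [7, Proposition 3.2]. For convex functions of this type, the vertex condition is automatic, and uniqueness is unnecessary.

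**Proposition 5.2** *Let $f:\mathbb R^n\to\mathbb R$ be convex and piecewise linear-quadratic, with $\mathcal S=\operatorname{argmin}f$ nonempty and bounded. Then Assumptions 1–3 hold.*

*Proof* Cover $\mathbb R^n$ by finitely many full-dimensional polyhedra $P_i$, on each of which $f$ equals a quadratic $q_i$ with Hessian $H_i\succeq0$. Then $\overline\partial f(y)=\operatorname{co}\{\nabla q_i(y):y\in P_i\}$, and $\mathcal S$ is a polyhedron. We use two classical facts.

- By Hoffman's bound [15], the distance to a nonempty intersection of given polyhedra is at most a constant times the largest of the distances to them.
- The graph of $\overline\partial f$ is a finite union of polyhedra. Robinson's theorem [16] therefore gives $\rho(z)=O(\|v\|)$ for $v\in\overline\partial f(z)$ with $\|v\|$ small.

Fix $x_*\in\mathcal S$, retain only the cells containing it, and put $a_i=\nabla q_i(x_*)$. The directional derivative $\max_l\langle a_l,\cdot\rangle$ equals $\langle a_i,\cdot\rangle$ on the tangent cone of $P_i$. This cone has nonempty interior, so each $a_i$ is a vertex of $\operatorname{co}\{a_l\}$.

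If $\bar y\in\mathcal S\cap P_i$, then $q_i$ is constant on $[x_*,\bar y]$. Since $H_i\succeq0$, this implies $H_i(\bar y-x_*)=0$, and so $\nabla q_i(\bar y)=a_i$. For $y\in P_i$, Hoffman's bound now gives

$$\|\nabla q_i(y)-a_i\|\le\|H_i\|\operatorname{dist}(y,\mathcal S\cap P_i)=O(\rho(y)).$$

This is Assumption 2.

Finally, let $g\in\overline\partial_\epsilon f(x)$, with $x$ near $x_*$ and $\epsilon$ small. The cells meeting $\mathcal B(x,\epsilon)$ all contain $x_*$. By Hoffman's bound, they share a point $z$ with $\|z-x\|=O(\epsilon)$. Moving to $z$ all the gradients that form $g$ produces $v\in\overline\partial f(z)$ with $\|v-g\|=O(\epsilon)$. If $\|g\|$ is small, then

$$\rho(x)\le\rho(z)+O(\epsilon)=O(\|g\|+\epsilon).$$

Otherwise this estimate is trivial. Assumption 1 holds by convexity. □

With the parameters of Theorem 4.1, GS therefore converges linearly, almost surely and from every starting point, on all such functions. Examples include the Lasso with any design matrix and a positive penalty, and the hinge loss with a positive definite quadratic regularizer.

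We can now state the sense in which convex position is the exact replacement for affine independence.

**Corollary 5.1** *Let $\mathcal A\subset\mathbb R^d$ be finite, with the origin in the relative interior of $\operatorname{co}\mathcal A$. Fix $m\ge d+4$, $\beta,\gamma,\omega$ and either rule. The following are equivalent.*

*i) The set $\mathcal A$ is in convex position.*

*ii) For every finite maximum of strongly convex $C^2$ functions on $\mathbb R^{d+3}$ whose set of active gradients at the minimizer is $\mathcal A\times\{0\}$, there are $\theta,r_0,C_0$ for which (12) holds.*

*If i) fails, one such maximum of quadratics has the following property for every $\theta$. For all small $\zeta$, there are starting data with $\Delta_0\le\epsilon_0=O(\sqrt\zeta)$ and $\sqrt{\Delta_0}/\epsilon_0=O(1)$ for which $\mathbb E\,k(\zeta)\ge c\,\zeta^{-1/2}$.*

*Proof* Proposition 5.1 and Theorem 4.1 show that i) implies ii). If i) fails, the construction (5) applies, because the smallest face containing the origin is the whole polytope. In Proposition 3.1, take $s_0=\sqrt{5\zeta}$, $\epsilon_0=\min\{\eta,1/\omega\}s_0$ and $x_0\in\mathcal D$ sufficiently near $(0,0,s_0)$. Then $\Delta_0\le s_0^2$, and $k(\zeta)$ is at least of order $1/s_0$ with probability at least $1/2$. This gives the last assertion and contradicts (12). □

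These results also bear on the choice of parameters. For $\mathtt{MAXQ}$, we have $\mathcal A=\{0\}$, condition (15) holds, and $f=O(\rho^2)$. Hence the nonnormalized method converges linearly for *every* common factor $\theta_\epsilon=\theta_\nu$. The failure of affine independence is not itself an obstruction.

In [4], the radius is recommended to scale like $\nu_k^\pi$ with $\pi>2$. For any $\pi>1$, take $\nu_0=s_0/2$ and $\epsilon_0=\nu_0^\pi$ in Proposition 3.2. Reducing a gap of order $\zeta$ by a fixed factor can then cost at least order $\zeta^{-(\pi-1)/4}$ iterations. When degeneracy cannot be ruled out, our analysis supports a radius proportional to the tolerance. Rule (T) then gives a linear rate without tuning the reduction factor.

## 6 Conclusions

Under weak convexity, the error bound and the vertex condition, GS converges linearly with probability one on runs that approach the minimizers. This requires a proportional radius together with either slow reductions or a trust-region line search. Convex position makes every obstruction to descent visible with a fixed probability. Without it, strong convexity and finitely many pieces do not ensure a uniform linear rate.

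Three points remain open. We do not know whether the restriction $\theta\ge\theta_0$ is necessary under rule (U). Our lower bound does not treat configurations whose nonvertex gradients all lie outside the smallest face containing the origin. Finally, the examples of Section 3 exclude rates that are uniform over the starting data; they do not determine the asymptotic rate of a single infinite run.
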